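# On the rebound after temporary interventions in the network SIRS epidemic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The endemic equilibrium of the network SIRS epidemic model is monotone in the parameters, but the dynamics are not monotone, and infections can rebound when an intervention ends. We ask whether the rebound can outweigh the infections averted. We consider connected networks with heterogeneous rates and $R_0>1$, initially at the endemic equilibrium. We prove that no time-varying combination of contact reduction, treatment and vaccination increases the discounted prevalence of any population, at any discount rate. Cumulative prevalence can run ahead of its equilibrium value, but by less than half the longest mean immunity period. We then let the time $D$ from infection to renewed susceptibility have any distribution with finite mean. Contact reductions started at equilibrium can at most double the discounted prevalence, and the factor $2$ is optimal. They never increase it, whatever the network and the infectivity profiles, if and only if $\mathbb E[\sin\omega D]\ge0$ for all $\omega>0$. This condition holds for the SIRS model and fails for the SEIRS model.

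## I. Introduction

Measures that reduce transmission also reduce the acquisition of immunity, and an endemic disease may surge when they are lifted. This *immunity debt* has been widely discussed since the COVID-19 restrictions [2], [3]. Hollingsworth, Okamoto and Lloyd [4] showed that, after a transient non-immunizing control, cumulative incidence can exceed its uncontrolled value during some time windows. They called this the *divorce effect*. In the SIR model with time-varying transmission, a lower transmission rate can even give a larger final size [5].

None of this occurs in the network SIS model, whose flow is monotone [6]. For the network SIRS model, Gatti and Como [1] characterized the endemic equilibrium as the fixed point of a monotone map $\Phi$. They deduced that it decreases when contacts are reduced, recovery is faster or immunity lasts longer. They also stressed that the flow is not monotone, and that convergence of the iterates of $\Phi$ has no direct bearing on its stability. It is therefore natural to ask whether their monotonicity survives when the parameters are improved only for a while, or at different times in different populations. In other words, can an immunity debt be repaid with interest?

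The closest positive results that we know concern the gain of entrainment. For a two-compartment system with a prescribed inflow rate, a constant rate maximizes the mean output among all rates with the same mean [7], and Katriel [8] proved this by an exact identity. Massas and Margaliot [9] recently obtained the analogous result for the ribosome flow model. In an epidemic network, each population has three compartments and its input is generated by feedback. We know of no earlier comparison with the endemic equilibrium for general networks under time-varying interventions.

In this paper, we answer the question for connected networks with $R_0>1$ that start at the endemic equilibrium. For the SIRS model the answer is negative at every node and every discount rate, and the divorce effect has a bound that does not depend on the network. Moreover, from any initial state, time averages are asymptotically subsolutions of $\xi=\Phi(\xi)$, which gives $\Phi$ a dynamical meaning. For general stage durations and contact reductions, we determine exactly for which laws of the non-susceptible period the answer is always negative. We also prove a sharp universal bound of $2$, and compute the worst case for a class of laws. The extremal examples have two identical populations, a short infectious period and $R_0$ close to $1$. Finally, any SEIRS population can be harmed by a contact reduction in a suitably chosen SIRS neighbor. None of the proofs requires convergence to equilibrium.

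Several ingredients are borrowed. Lemma 2 is a three-compartment analogue of Katriel's identity, and its quadratic terms come from the Lyapunov function for rank-one networks in [10] and [1]. Kernels of positive type are a standard tool for Volterra equations [11]. The destabilizing effect of sharply timed immunity goes back to [12]. Bounding an energy through a positive-type minorant is the idea behind linear programming bounds [13]. The factor $2$ is that of the Kermack–McKendrick threshold theorem [14].

Section II introduces the model. Section III treats the SIRS case and Section IV general stage durations. Section V contains examples. The lemmas are proved in the appendices.

## II. Network SIRS epidemic model with interventions

Let $\mathcal V$ be a finite set of populations, $W$ a nonnegative irreducible interaction matrix, and $\gamma,\delta$ positive vectors of recovery and loss-of-immunity rates. We write $[v]$ for the diagonal matrix with diagonal $v$, and read inequalities entrywise. The susceptible, infected and recovered fractions take values in $\mathcal X=\{(x,y,z)\ge\mathbf 0:x+y+z=\mathbf 1\}$ and obey
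$$\dot y=[x]Wy-[\gamma]y,\qquad \dot z=[\gamma]y-[\delta]z.\tag{1}$$
Let $R_0$ be the spectral radius of $[\gamma]^{-1}W$, and define
$$\Phi_i(y)=\frac{(Wy)_i}{\gamma_i+(1+\gamma_i/\delta_i)(Wy)_i},\qquad \bar y_i=\frac{\delta_i}{\gamma_i+\delta_i}.\tag{2}$$
The map $\Phi$ is nondecreasing and bounded by $\bar y$. We use the following known result.

**Proposition 1** ([1, Theorem 1 and Corollary 1]). *System (1) has an equilibrium with $y\neq\mathbf 0$ if and only if $R_0>1$. In that case this endemic equilibrium $(x^*,y^*,z^*)$ is unique and positive, and $\Phi^k(\bar y)\to y^*$ as $k\to\infty$.*

A *controlled trajectory* is a locally Lipschitz path $(x,y,z):\mathbb R_+\to\mathcal X$ such that, almost everywhere,
$$\dot y\le[x]Wy-[\gamma]y,\qquad \dot z\ge[\gamma]y-[\delta]z.\tag{3}$$
This covers all bounded measurable parameters $\mathbf 0\le W(t)\le W$, $\gamma(t)\ge\gamma$ and $\mathbf 0\le\delta(t)\le\delta$. It also covers vaccination, which moves individuals from $x$ to $z$. The measures may be combined and chosen by feedback.

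The *discounted average* of a bounded function $g$ at rate $r>0$ is
$$\langle g\rangle_r=r\int_0^\infty e^{-rt}g(t)\,dt=r^2\int_0^\infty e^{-rt}\int_0^tg(s)\,ds\,dt.\tag{4}$$

## III. Comparison with the endemic equilibrium

We first isolate one node. Given a continuous force of infection $f(t)\ge0$ and scalar rates $\gamma,\delta$, consider
$$\dot{\tilde y}=f\tilde x-\gamma\tilde y,\qquad\dot{\tilde z}=\gamma\tilde y-\delta\tilde z,\qquad\tilde x=1-\tilde y-\tilde z.\tag{5}$$

**Lemma 1.** *Consider a controlled trajectory and a node $i$. Let $(\tilde x,\tilde y,\tilde z)$ solve (5) with $f=(Wy)_i$ and with the rates and initial state of node $i$. Then $\int_0^ty_i\le\int_0^t\tilde y$ for all $t\ge0$.*

*Proof.* See Appendix A.

**Lemma 2.** *Let $(x^\circ,y^\circ,z^\circ)$ be the equilibrium of (5) for a constant force $f^\circ\ge0$. Let $(X,Y,Z)$ be the deviation from it of a solution of (5) with an arbitrary force $f$, and set*
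$$S=x^\circ Y-z^\circ Z+\frac{X^2}2+\frac{\delta Z^2}{2\gamma},\qquad\Delta=fX^2+\delta\Big(1+\frac\delta\gamma\Big)Z^2 .$$
*Then*
$$\dot S+\gamma Y+\Delta=(x^\circ)^2(f-f^\circ).\tag{6}$$

*Proof.* See Appendix B.

The following is our first main result.

**Theorem 1.** *Consider a controlled trajectory of the network SIRS model with irreducible $W$, positive $\gamma$ and $\delta$, and $R_0>1$.*

*(i) If it starts at the endemic equilibrium, then $\langle y\rangle_r\le y^*$ for every $r>0$. The inequality is strict at every node unless $y(t)\equiv y^*$.*

*(ii) If it starts at the endemic equilibrium, then for every $T\ge0$,*
$$\int_0^Ty(t)\,dt\le(T+\tau)\,y^*,\qquad\tau=\max_{j}\frac{\gamma_j^2}{2\delta_j(\gamma_j+\delta_j)^2}<\max_j\frac1{2\delta_j}.$$

*(iii) For any initial state, the time average $\xi(T)=\frac1T\int_0^Ty$ satisfies*
$$\xi_i(T)\le\Phi_i(\xi(T))+\frac{3+\delta_i/\gamma_i}{\gamma_iT},\qquad i\in\mathcal V,$$
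*and $\limsup_{T\to\infty}\xi(T)\le y^*$.*

*Proof.* Let $f=Wy$ and $f^*=Wy^*$, so that $x_i^*f_i^*=\gamma_iy_i^*$. To each node attach the solution of (5) given by Lemma 1. In parts (i) and (ii) we apply Lemma 2 at node $i$ with $f^\circ=f_i^*$. Then $Y_i=\tilde y_i-y_i^*$ and $Z_i(0)=S_i(0)=0$.

(i) Integration by parts gives $\langle\dot S_i\rangle_r=r\langle S_i\rangle_r$ and $(r+\delta_i)\langle Z_i\rangle_r=\gamma_i\langle Y_i\rangle_r$. Averaging (6) and discarding the quadratic part of $S_i$ yields
$$c_i\langle Y_i\rangle_r+\langle\Delta_i\rangle_r\le(x_i^*)^2\sum\nolimits_jW_{ij}\big(\langle y_j\rangle_r-y_j^*\big),\tag{7}$$
where
$$c_i=\gamma_i+rx_i^*-\frac{\gamma_iz_i^*r}{r+\delta_i}>\gamma_i(1-z_i^*)>\gamma_ix_i^*.$$
By Lemma 1 and (4), $\langle y_j\rangle_r-y_j^*\le\langle Y_j\rangle_r$. Let $\theta=\max_j\langle Y_j\rangle_r/y_j^*$. At a maximizing node, (7) gives
$$c_i\theta y_i^*\le\theta(x_i^*)^2f_i^*=\theta\gamma_ix_i^*y_i^*.$$
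Hence $\theta\le0$ and $\langle y\rangle_r\le y^*$.

Suppose that equality holds at node $i$. Then $\langle Y_i\rangle_r=0$, so (7) forces $\Delta_i\equiv0$ and equality at every $j$ with $W_{ij}>0$. By irreducibility this holds at all nodes. Thus $Z\equiv\mathbf 0$, and therefore $Y\equiv\mathbf 0$. By Lemma 1, $\int_0^t(y-y^*)$ is nonpositive. By (4) its Laplace transform vanishes at $r$, so $y\equiv y^*$.

(ii) Let $\theta$ be the maximum of $\frac1{y_i^*}\int_0^tY_i$ over $i\in\mathcal V$ and $t\in[0,T]$. By Lemma 1, it suffices to show that $\theta\le\tau$. Assume $\theta>0$, and let $(i,t)$ be a maximizer. Then $t>0$ and $Y_i(t)\ge0$. Lemma 1 also gives $\int_0^t(f_i-f_i^*)\le\theta f_i^*$.

Dropping the index $i$ and integrating (6), we obtain $S(t)+\theta\gamma y^*\le\theta\gamma x^*y^*$, that is,
$$\theta\gamma y^*(y^*+z^*)\le-S(t).$$
If $Z(t)<0$, then $S(t)\ge0$, which is impossible. Hence $X^2=(Y+Z)^2\ge Z^2$ at time $t$, and
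$$-S(t)\le z^*Z-\frac{\gamma+\delta}{2\gamma}Z^2\le\frac{\gamma(z^*)^2}{2(\gamma+\delta)}.$$
Since $z^*=\gamma y^*/\delta$, we conclude that $\theta\le\gamma^2/(2\delta(\gamma+\delta)^2)\le\tau$.

(iii) Apply Lemma 2 with $f^\circ=(W\xi(T))_i$, for which $y^\circ=\Phi_i(\xi(T))$. The right-hand side of (6) has zero integral over $[0,T]$, and $S(0)-S(T)\le3+\delta_i/\gamma_i$. Together with Lemma 1, this gives the first claim. Every limit point $\xi$ of $\xi(T)$ then satisfies $\xi\le\Phi(\xi)\le\bar y$. Monotonicity gives $\xi\le\Phi^k(\bar y)$ for all $k$, and Proposition 1 gives $\xi\le y^*$. ∎

**Remark 1.** In the setting of part (i), if $y-y^*$ is integrable, letting $r\to0$ gives $\int_0^\infty(y-y^*)\,dt\le\mathbf 0$. Thus the debt is never repaid with interest. Part (ii) limits how far it can be overpaid at intermediate times.

## IV. General stage durations

We now identify the property of the SIRS model that is responsible for Theorem 1(i).

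Let $D>0$ be the random time from infection to renewed susceptibility, with mean $m<\infty$ and survival function $Q(a)=\mathbb P(D>a)$. Let $P(a)$ be the probability of being infectious at time $a$ after infection. We call $(P,Q)$ a *natural history* if $P$ is measurable, $0\le P\le Q$ and $0<\int P<m$. For an integrable kernel $K$ on $\mathbb R_+$, write
$$(K*g)(t)=\int_0^\infty K(a)g(t-a)\,da,\qquad\hat K(\mu)=\int_0^\infty K(a)e^{-\mu a}\,da.$$

Give each node a natural history $(P_i,Q_i)$. The incidence $u$ then obeys
$$u=[x]W(t)y,\qquad y_i=P_i*u_i,\qquad x_i=1-Q_i*u_i,\qquad t\ge0.\tag{8}$$
Define rates by $1/\gamma_i=\int P_i$ and $1/\delta_i=m_i-1/\gamma_i$. For $W(t)\equiv W$, system (8) has the same equilibria as (1), with $u^*=[\gamma]y^*$ and $x_i^*=1-m_iu_i^*$. We define $R_0$ as before. Exponential infectious and immune periods give the SIRS model.

A *contact reduction* is a measurable $W(t)$ with $\mathbf 0\le W(t)\le W$. It is *temporary* if $W(t)=W$ for all large $t$. Throughout this section the system starts at equilibrium, meaning that $u(t)=u^*$ for $t<0$.

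System (8) is a Volterra equation with bounded kernels. By Picard iteration and Gronwall's inequality, it has a unique solution, which depends continuously on $W(\cdot)$ over bounded time intervals. Since $\dot x_i=-u_i+\mathbb E\,u_i(t-D_i)$, the solution stays nonnegative. It is therefore bounded and global.

### A. Upper bounds

A kernel $K$ is of *positive type* if $\operatorname{Re}\hat K(\mathrm i\omega)\ge0$ for all real $\omega$. For a survival function,
$$\hat Q(\mathrm i\omega)=\frac{\mathbb E\sin\omega D-\mathrm i\,(1-\mathbb E\cos\omega D)}{\omega},\tag{9}$$
so $Q$ is of positive type exactly when $\mathbb E\sin\omega D\ge0$ for all $\omega>0$.

For $\kappa\ge1$, a *$\kappa$-minorant* of $Q$ is a kernel $K$ of positive type such that $0\le K\le Q$ and
$$\kappa\int_t^\infty K\le\int_t^\infty Q\quad\text{for all }t\ge0,\text{ with equality at }t=0.\tag{10}$$
If $K$ is a $\kappa$-minorant and $\kappa'\ge\kappa$, then $\kappa K/\kappa'$ is a $\kappa'$-minorant.

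**Lemma 3.** *A survival function $Q$ with mean $m$ has a $\kappa$-minorant in each of the following cases:*

*(i) always, with $\kappa=2$;*

*(ii) if $Q$ is of positive type, with $\kappa=1$;*

*(iii) if $Q(L)=0$ and $Q$ is concave on $[0,L)$, with $\kappa=2m/L$;*

*(iv) if $D$ is a sum of three independent exponential variables, one of which has mean $c$, with $\kappa=m/(m-c)$.*

*Proof.* See Appendix C.

**Theorem 2.** *Consider the model (8) with irreducible $W$ and $R_0>1$, started at the endemic equilibrium. If every $Q_i$ has a $\kappa$-minorant, then every contact reduction satisfies*
$$\langle y\rangle_r\le\kappa y^*,\qquad r>0.$$
*In particular, $\langle y\rangle_r\le2y^*$ always, and $\langle y\rangle_r\le y^*$ if every $Q_i$ is of positive type.*

*Proof.* Let $f=Wy$ and $f^*=Wy^*$. Set $v=u-\kappa u^*$ for $t\ge0$ and $v=\mathbf 0$ for $t<0$. Fix a node, drop its index, and let $K$ be its $\kappa$-minorant. By (10), for $t\ge0$,
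$$(Q*u)(t)\ge\int_0^tK(a)u(t-a)\,da+\kappa u^*\int_t^\infty K=(K*v)(t)+mu^*.$$
Hence $x\le x^*-K*v$. Since $0\le u\le fx$, the arithmetic–geometric mean inequality gives $(x^*)^2f+ux\ge2x^*u$. Therefore $(x^*)^2f\ge x^*u+u\,(K*v)$. Using $x^*f^*=u^*$, we get
$$(x^*)^2(f-\kappa f^*)\ge x^*v+\kappa u^*(K*v)+v\,(K*v).\tag{11}$$

The function $\operatorname{Re}\hat K$ is bounded and harmonic in the right half-plane and has nonnegative boundary values, so it is nonnegative. Let $\psi(t)=e^{-rt/2}v(t)$. Plancherel's theorem gives
$$\langle v\,(K*v)\rangle_r=\frac r{2\pi}\int_{\mathbb R}\operatorname{Re}\hat K(r/2+\mathrm i\omega)\,|\hat\psi(\mathrm i\omega)|^2\,d\omega\ge0.$$
Averaging (11), we obtain at every node
$$(x_i^*)^2\langle f_i-\kappa f_i^*\rangle_r\ge\big(x_i^*+\kappa u_i^*\hat K_i(r)\big)\langle v_i\rangle_r.\tag{12}$$
Moreover, $u-\kappa u^*\le v$ at all times, so
$$\langle y_j\rangle_r-\kappa y_j^*\le\hat P_j(r)\langle v_j\rangle_r.\tag{13}$$

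Suppose that $\theta=\max_j\langle v_j\rangle_r/u_j^*$ is positive. Since $\hat P_j(r)<1/\gamma_j$, (13) gives $\langle y\rangle_r-\kappa y^*<\theta y^*$. At a maximizing node, the left-hand side of (12) is then less than $\theta x_i^*u_i^*$, whereas the right-hand side is at least $\theta x_i^*u_i^*$. This contradiction shows that $\theta\le0$, and (13) proves the bound. The two special cases follow from Lemma 3(i) and (ii). ∎

### B. Sharpness

Define the *amplification factor* $\kappa^*(Q)$ as the supremum of $\langle y_i\rangle_r/y_i^*$ over:

- all finite connected networks with $R_0>1$ whose nodes have survival function $Q$ and any admissible profiles $P_j$;
- all contact reductions, all nodes $i$ and all $r>0$.

The next lemma allows us to construct examples with reducible matrices and permanent interventions.

**Lemma 4.** *Let $W$ be nonnegative, possibly reducible, and let (8) have an equilibrium with $y^*>\mathbf 0$. Suppose that some contact reduction gives*
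$$\liminf_{T\to\infty}\frac1T\int_0^Tu_i\,dt>\kappa u_i^*.$$
*Then there are positive matrices $W'$ arbitrarily close to $W$, with endemic equilibrium $y^*$, for which some temporary contact reduction and some $r>0$ give $\langle y_i\rangle_r>\kappa y_i^*$.*

*Proof.* See Appendix D.

**Lemma 5.** *Suppose that $Q$ is not of positive type. Then there are $b,\lambda>0$ and a function $w\ge0$ with the following properties. It equals $1$ on $(-\infty,0)$ and $0$ on $[0,1]$. It is smooth on $[0,\infty)$ and eventually periodic with mean greater than $1$. Finally,*
$$G[w]:=\lambda(1-w)+w\,\big(Q*(1-w)\big)-b\dot w$$
*has a positive infimum on $[1,\infty)$.*

*Proof.* See Appendix E.

**Theorem 3.** *Let $Q$ be the survival function of a positive random variable with finite mean $m$. Then $1\le\kappa^*(Q)\le2$, and:*

*(i) $\kappa^*(Q)=1$ if and only if $Q$ is of positive type;*

*(ii) if $Q(L)=0$, then $\kappa^*(Q)\ge2m/L$, with equality if $Q$ is concave on $[0,L)$. In particular, $\kappa^*(Q)=2$ when $D$ is deterministic.*

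*The lower bounds in (i) and (ii) already hold for temporary contact reductions on two nodes with the same natural history.*

*Proof.* Taking $W(t)\equiv W$ shows that $\kappa^*(Q)\ge1$. All the upper bounds follow from Theorem 2 and Lemma 3.

For the lower bounds, fix $s>0$, $\varepsilon\in(0,1)$ and a small $h>0$. Give two nodes the profile $P$ that equals $Q$ on $[0,h)$ and vanishes afterwards. Let $\gamma=1/\int P$, so that $k=\gamma P$ is a probability density on $[0,h]$. Set
$$R=1+sm,\qquad W=\gamma R\begin{pmatrix}1&0\\ \varepsilon&1-\varepsilon\end{pmatrix}.$$
There is an equilibrium with $x^*=1/R$ and $u^*=s/R$ at both nodes.

Multiply the second row of $W$ by $g(t)\in[0,1]$. Node 1 stays at equilibrium, and (8) reduces to the following equation for $w=u_2/u^*$:
$$w=g\,F[w],\qquad F[w]=\big(\varepsilon+(1-\varepsilon)\,k*w\big)\big(1+s\,Q*(1-w)\big).\tag{14}$$
By Lemma 4, it suffices to bound the long-run average of $w$ from below.

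(i) Suppose that $Q$ is not of positive type. Take $b,\lambda,w$ from Lemma 5, and set $h=2bs$ and $\varepsilon=\lambda s$. Since $Q(a)\to1$ as $a\to0$, the mean of $k$ is $bs+o(s)$. Thus, as $s\to0$ and uniformly on $[1,\infty)$,
$$k*w=w-bs\,\dot w+o(s),\qquad F[w]=w+s\,G[w]+o(s).$$
For small $s$, it follows that $F[w]>w$ on $[1,\infty)$. Choose $g=0$ on $[0,1)$ and $g=w/F[w]$ afterwards. Then $g\in[0,1]$, and $w$ is the solution of (14). Its long-run average exceeds $1$, so $\kappa^*(Q)>1$.

(ii) Let $g$ alternate between $0$, for a time $L$, and $1$, for a window of length $\ell$. At the start of each window, node 2 has had no infections for a time $L$, so it is entirely susceptible.

Measure time from the start of a window. Let $N(t)=\int_0^tu_2$, with $N=0$ for $t<0$, and let $R'=(1-\varepsilon)R$. During the window, $x_2\ge1-N$, and the force of infection is $f=\varepsilon s+R'\,k*u_2$. Hence
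$$\dot N\ge f(1-N),\qquad\int_0^tf\ge\varepsilon st+R'N(t-h).$$
For $t\in[\ell/2,\ell]$, these give
$$N(t)\ge H(N(t-h)),\qquad H(N)=1-\exp(-\varepsilon s\ell/2-R'N).$$
Since $H$ is increasing, $N(\ell)\ge H^{n}(0)$ with $n=\lfloor\ell/(2h)\rfloor$. As $h\to0$, this lower bound increases to a fixed point $N_\infty\in(0,1)$ of $H$, and
$$R'N_\infty\le-\ln(1-N_\infty)\le N_\infty+\frac{N_\infty^2}{2(1-N_\infty)}.$$
For $R'>1$, it follows that $N_\infty\ge2(R'-1)/(2R'-1)$.

The long-run average of $w$ is $N(\ell)/((L+\ell)u^*)$, where $u^*=(R-1)/(Rm)$. Letting $h\to0$ and then $\varepsilon,\ell\to0$, we obtain
$$\kappa^*(Q)\ge\frac{2Rm}{(2R-1)L}.$$
Letting $R\downarrow1$ completes the proof. ∎

Theorem 3 leaves us free to choose the infectious period. The next result applies to a prescribed natural history, at the price of allowing a different one at the neighboring node.

**Proposition 2.** *Let $(P,Q)$ be a natural history with $Q$ not of positive type. There is a connected two-node network with $R_0>1$, in which node 1 is an SIRS population and node 2 has natural history $(P,Q)$, such that some temporary contact reduction and some $r>0$ give $\langle y_2\rangle_r>y_2^*$.*

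*Proof.* Choose $\omega>0$ with $A=-\operatorname{Re}\hat Q(\mathrm i\omega)>0$. For $c\in(0,1)$ and $T_0\ge1$, let $w=1$ for $t<0$, $w=\max\{1-t,c\}$ on $[0,T_0]$, and
$$w(t)=c\big(1+\tfrac12\sin\omega(t-T_0)\big),\qquad t\ge T_0.$$

Suppose that node 2 is subject to the force of infection $sw$. Then $u_2=sw(1-Q*u_2)$ and $0\le u_2\le2s$. Substituting this equation into itself gives
$$u_2=sw-s^2w\,(Q*w)+O(s^3),$$
with a constant that depends only on $m$. The lower limit of the time averages of $u_2$ is therefore at least
$$cs-c^2s^2(m-A/8)-O(s^3),$$
whereas $u_2^*=s-ms^2+O(s^3)$. Fix $s$ small, and then $c$ close to $1$, so that this lower limit exceeds $u_2^*$ for every $T_0$.

It remains to generate this force. Let node 1 have rates $\gamma,\delta$, and set
$$W_{11}=2\gamma,\qquad W_{21}=s/y_1^*,\qquad W_{12}=W_{22}=0,$$
so that $x_1^*=1/2$. We require $y_1=y_1^*w$. Then $z_1=z_1^*\zeta$, where $\dot\zeta=\delta(w-\zeta)$ and $\zeta(0)=1$, and
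$$2x_1-1=\frac{\delta(1-w)+\gamma(1-\zeta)}{\gamma+\delta}.$$
The required contact rate is $W_{11}(t)=(\gamma+\dot w/w)/x_1$. It lies in $[0,2\gamma]$ provided that
$$-\gamma\le\dot w/w\le\gamma(2x_1-1).\tag{15}$$

Put $\eta=(1-c)/3$. Choose $\delta\le\eta\omega$, and then $T_0$ so large that $\zeta(T_0)\le c+\eta$. Solving for $\zeta$ gives $\zeta\le c+\eta+\delta/\omega\le1-\eta$ on $[T_0,\infty)$.

Neither $w$ nor $\zeta$ depends on $\gamma$, and $\dot w/w$ is bounded. On $[0,T_0]$ we have $\dot w\le0\le2x_1-1$. On $[T_0,\infty)$ we have $\gamma(2x_1-1)\to\infty$ uniformly as $\gamma\to\infty$. Hence (15) holds for large $\gamma$, and Lemma 4 completes the proof. ∎

## V. Examples

**Example 1 (size of the divorce effect).** The constant $\tau$ in Theorem 1(ii) has the right order. Take one population with $\delta=1$ and $W=R\gamma$, where $R>1$, and let $\gamma\to\infty$. Then $\tau\to1/2$. With $\sigma=1-1/R$, we have $y^*=\sigma/(\gamma+1)$ and $z^*=\gamma y^*$.

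Stop all contacts until $y=y^*/\gamma$, and hold $y$ at that level until time $\ln2$. This is a contact reduction, because $x\ge x^*$ throughout. At that time, $d=\sigma-z(\ln2)$ tends to $\sigma/2$.

Now restore all contacts and put $N=\gamma\int_{\ln2}^ty$. Since $z\le z(\ln 2)+N$, we have $dy/dN=Rx-1\ge R(d-y-N)$. Integrating gives
$$y\ge\frac{y^*}\gamma e^{-RN}+RN\Big(d-\frac{1+Rd}2N\Big).$$
Fix $N_0<2\sigma/(R+1)$. For large $\gamma$, the right-hand side is at least a positive constant times $\gamma^{-2}+N$ on $[0,N_0]$. Thus $N$ reaches $N_0$ at a time $T=\ln2+O(\gamma^{-1}\ln\gamma)$, and
$$\frac1{y^*}\int_0^Ty\,dt-T\ge\frac{N_0}\sigma-\ln2-o(1).$$
As $R\downarrow1$, this can be made arbitrarily close to $1-\ln2\approx0.307$. The smallest universal $C$ for which Theorem 1(ii) holds with $\tau=C\max_j\delta_j^{-1}$ therefore lies in $[1-\ln2,\,1/2]$.

**Example 2 (gamma and uniform laws).** If $D$ has a gamma law of shape $\nu$ and unit scale, then
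$$\mathbb E\sin\omega D=(1+\omega^2)^{-\nu/2}\sin(\nu\arctan\omega).$$
Hence $\kappa^*=1$ if and only if $\nu\le2$. If $D$ is uniform on $[L_0,L]$, then Theorem 3(ii) gives $\kappa^*=1+L_0/L$. Every value in $[1,2]$ is thus an amplification factor.

**Example 3 (SEIRS).** Suppose that the latent, infectious and immune periods are independent and exponential, with positive means $a_1,a_2,a_3$. Then $\mathbb E\sin\omega D$ has the sign of
$$a_1+a_2+a_3-a_1a_2a_3\,\omega^2,\qquad\omega>0.$$
It is negative for large $\omega$, so Proposition 2 applies however short the latent period is.

The resulting network can be chosen with a locally stable endemic equilibrium. Indeed, before Lemma 4 is applied, its Jacobian is block triangular. One block is Hurwitz by [1, Theorem 3]. The other is the generator of an irreducible Markov chain restricted to vectors of zero sum, and is also Hurwitz. This property persists for $W'$ close to $W$.

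The harm is small when one stage is short. For a network of SEIRS populations with these means, Lemma 3(iv) and Theorem 2 bound the amplification by $m/(m-\min_ja_j)$. For means of $2$, $5$ and $365$ days, this is less than $1.006$.

## VI. Conclusion

For connected SIRS networks with $R_0>1$ started at the endemic equilibrium, the monotonicity found in [1] extends to time-varying interventions, provided that prevalence is averaged with any exponential discount. For general stage durations and contact reductions, the same conclusion holds on all networks and for all infectivity profiles exactly when the survival function of the non-susceptible period is of positive type. In all cases, contact reductions at most double the discounted prevalence.

We have not determined the best constant in Example 1, nor $\kappa^*(Q)$ for every $Q$. We also do not know whether a contact reduction can increase discounted prevalence in an SEIRS network whose nodes all have the same rates.

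## Appendix A. Proof of Lemma 1

Drop the index $i$. Let $\zeta$ solve $\dot\zeta=\gamma y-\delta\zeta$ with $\zeta(0)=z(0)$. By (3), $\zeta\le z$. Define
$$A=\int_0^t(y-\tilde y),\qquad B=\int_0^t(\zeta-\tilde z),\qquad C=y-\tilde y+\gamma A.$$
All three vanish at $t=0$, and
$$\dot A=C-\gamma A,\qquad\dot B=\gamma A-\delta B.$$
Moreover, $x-\tilde x\le-(\dot A+\dot B)=\delta B-C$, so (3) gives
$$\dot C\le f(x-\tilde x)\le f(\delta B-C).$$
This is a linear differential inequality with nonnegative off-diagonal coefficients and zero initial data. The comparison principle gives $A,B,C\le0$. ∎

## Appendix B. Proof of Lemma 2

Let $u=f\tilde x$, $u^\circ=f^\circ x^\circ=\gamma y^\circ=\delta z^\circ$ and $U=u-u^\circ$. Expanding $(x^\circ)^2f=f(\tilde x-X)^2$ gives
$$(x^\circ)^2(f-f^\circ)=x^\circ U-u^\circ X-UX+fX^2.$$
We have $X=-Y-Z$, $U=\dot Y+\gamma Y$, $\dot Z=\gamma Y-\delta Z$ and $\dot X=\delta Z-U$. Therefore
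$$x^\circ U-u^\circ X=x^\circ(\dot Y+\gamma Y)+\gamma y^\circ Y+z^\circ(\gamma Y-\dot Z)=x^\circ\dot Y-z^\circ\dot Z+\gamma Y,$$
$$-UX=X\dot X+\delta Z(Y+Z)=X\dot X+\frac\delta\gamma Z\dot Z+\delta\Big(1+\frac\delta\gamma\Big)Z^2.$$
Substituting these two identities into the first one gives (6). ∎

## Appendix C. Proof of Lemma 3

The triangular kernel $(1-a/L)_+$ is of positive type, since its cosine transform is $(1-\cos\omega L)/(L\omega^2)$.

(i) Take $K(a)=\mathbb E(1-a/D)_+$. It is of positive type, $0\le K\le Q$, and
$$2\int_t^\infty K=\mathbb E\,\frac{(D-t)_+^2}{D}\le\mathbb E(D-t)_+=\int_t^\infty Q,$$
with equality at $t=0$.

(ii) Take $K=Q$.

For the remaining cases, suppose that $K$ and $Q$ have the same support and that $Q/K$ is nondecreasing on it. Then the probability density $Q/\int Q$ stochastically dominates $K/\int K$. This is (10) with $\kappa=\int Q/\int K$.

(iii) Take $K=(1-a/L)_+$. Since $Q$ is nonnegative and concave on $[0,L)$, the ratio $Q/K$ is nondecreasing there. It equals $1$ at $a=0$, so $K\le Q$.

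(iv) Write $D=D'+E$, where $E$ is the exponential variable with mean $c$. Let $K$ be the survival function of $D'$, extended by $1$ to the negative axis. Then $K\le Q$. If the two stages of $D'$ have means $a_1,a_2$, then
$$\operatorname{Re}\hat K(\mathrm i\omega)=\frac{a_1+a_2}{(1+a_1^2\omega^2)(1+a_2^2\omega^2)}>0.$$
The density of $D'$ is log-concave, and hence so is $K$. Therefore $Q(a)/K(a)=\mathbb E[K(a-E)/K(a)]$ is nondecreasing. ∎

## Appendix D. Proof of Lemma 4

Since $y_i=P_i*u_i$ and $u_i$ is bounded, the time averages of $y_i$ have lower limit greater than $\kappa y_i^*$. By (4), $\langle y_i\rangle_r>\kappa y_i^*$ for some small $r>0$. Choose $T$ such that
$$r\int_0^Te^{-rt}y_i\,dt>\kappa y_i^*.\tag{16}$$

The matrix $W^\circ=Wy^*\mathbf 1^\top/(\mathbf 1^\top y^*)$ is positive, and $W^\circ y^*=Wy^*$. For $\eta\in(0,1)$, the matrix $W'=(1-\eta)W+\eta W^\circ$ is therefore positive and has the same equilibrium. By Proposition 1, its reproduction number exceeds $1$, and $y^*$ is its endemic equilibrium.

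Use the contact reduction $(1-\eta)W(t)+\eta W^\circ$ on $[0,T]$, and $W'$ afterwards. By continuous dependence, (16) persists for all small $\eta$. Since $y_i\ge0$, the claim follows. ∎

## Appendix E. Proof of Lemma 5

The function $\operatorname{Re}\hat Q(\mathrm i\omega)$ is continuous and even, is positive at $0$, tends to $0$ at infinity, and takes a negative value. Let $\omega>0$ be its largest minimizer. Then $\mathbb E\sin\omega D\ne0$, so $\mathbb E\cos\omega D<1$. By (9),
$$\lambda=-\operatorname{Re}\hat Q(\mathrm i\omega)>0,\qquad b=-\operatorname{Im}\hat Q(\mathrm i\omega)/\omega>0.$$

The operator $\Lambda v=\lambda v+b\dot v+Q*v$ multiplies $e^{\mathrm i\nu t}$ by $\chi(\nu)=\lambda+\mathrm ib\nu+\hat Q(\mathrm i\nu)$. We have $\chi(0)=\lambda+m$ and $\chi(\omega)=0$. Also $\operatorname{Re}\chi(2\omega)>0$, because $2\omega$ is not a minimizer.

For small $\alpha>0$, let $p=1+v$ on $\mathbb R$, where
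$$v=\alpha\cos\omega t+\alpha^2\Big(\frac{\lambda}{4(\lambda+m)}+\operatorname{Re}\frac{(\lambda+\mathrm ib\omega)e^{2\mathrm i\omega t}}{2\chi(2\omega)}\Big).$$
Then $p$ is positive and periodic, with mean greater than $1$. Uniformly in $t$,
$$-\frac{G[p]}p=\frac{\lambda v+b\dot v}{1+v}+Q*v=\Lambda v-\lambda v^2-bv\dot v+O(\alpha^3).$$
The terms on the right are
$$\Lambda v=\alpha^2\Big(\frac\lambda4+\frac\lambda2\cos2\omega t-\frac{b\omega}2\sin2\omega t\Big),$$
$$\lambda v^2+bv\dot v=\alpha^2\Big(\frac\lambda2+\frac\lambda2\cos2\omega t-\frac{b\omega}2\sin2\omega t\Big)+O(\alpha^3).$$
Thus $G[p]/p=\lambda\alpha^2/4+O(\alpha^3)$. Fix $\alpha$ such that $\min G[p]>0$.

Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $[0,1]$ and $\phi=1$ on $[2,\infty)$. For $T_0\ge1$, put $c(t)=\phi(t/T_0)$. Let $w=cp$ for $t\ge0$ and $w=1$ for $t<0$. For $t>0$,
$$G[w]=\lambda(1-c)+c\,G[p]+cp\,\big(Q*(p-w)\big)-b\dot c\,p.$$
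The first two terms sum to at least $\min\{\lambda,\min G[p]\}>0$. We have $p\ge w$ on $[0,\infty)$, and $c(t)\ne0$ only if $t\ge T_0$. Hence the third term is at least $-\|p\|_\infty\|v\|_\infty\int_{T_0}^\infty Q$. The last term is $O(1/T_0)$. For large $T_0$, the infimum of $G[w]$ is therefore positive. ∎

## References

[1] G. Gatti and G. Como, "On the dynamic behavior of the network SIRS epidemic model," arXiv:2604.21065, 2026.

[2] R. E. Baker et al., "The impact of COVID-19 nonpharmaceutical interventions on the future dynamics of endemic infections," *Proc. Natl. Acad. Sci. USA*, vol. 117, pp. 30547–30553, 2020.

[3] R. Cohen et al., "Pediatric Infectious Disease Group (GPIP) position paper on the immune debt of the COVID-19 pandemic in childhood, how can we fill the immunity gap?," *Infectious Diseases Now*, vol. 51, pp. 418–423, 2021.

[4] B. Hollingsworth, K. W. Okamoto, and A. L. Lloyd, "After the honeymoon, the divorce: Unexpected outcomes of disease control measures against endemic infections," *PLoS Computational Biology*, vol. 16, e1008292, 2020.

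[5] M. Chikina and W. Pegden, "Failure of monotonicity in epidemic models," arXiv:2004.15018, 2020.

[6] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[7] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, "No switching policy is optimal for a positive linear system with a bottleneck entrance," arXiv:1905.08872, 2019.

[8] G. Katriel, "Optimality of constant inflow for a linear system with a bottleneck entrance," arXiv:1912.05496, 2019.

[9] R. Massas and M. Margaliot, "On the cost of entrainment in protein translation," arXiv:2607.25435, 2026.

[10] C. Li, C. Tsai, and S. Yang, "Analysis of epidemic spreading of an SIRS model in complex heterogeneous networks," *Commun. Nonlinear Sci. Numer. Simul.*, vol. 19, pp. 1042–1054, 2014.

[11] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

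[12] H. W. Hethcote, H. W. Stech, and P. van den Driessche, "Nonlinear oscillations in epidemic models," *SIAM J. Appl. Math.*, vol. 40, pp. 1–9, 1981.

[13] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, pp. 99–148, 2007.

[14] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. R. Soc. Lond. A*, vol. 115, pp. 700–721, 1927.
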